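# Cooperative Output Tracking Beyond the Single-Link Noise Limit: A First-Passage Bound and Observers That Approach It

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study mean square output tracking of an unstable linear leader by heterogeneous followers. The links carry additive and multiplicative noises, and a single link may be too noisy to track the leader. Give each link between followers an independent exponential passage time whose mean is its squared multiplicative intensity. These times define a rate $r_*$ through a Perron eigenvalue equation. On every digraph, no linear strategy, whatever its order and time-varying gains, can track a leader whose growth rate exceeds $r_*/2$. This limit can be arbitrarily far below the minimum cut.

We construct observers, using link-dependent signals, that approach the necessary conditions. For a first-order leader, let $r_c$ be twice the critical growth rate. If the followers form an undirected tree, then $1/r_*\le 1/r_c\le 1/r_*+\bar\sigma^2$, where $\bar\sigma$ is the largest intensity between followers. We determine $r_c$ within a constant factor on connected undirected graphs of bounded degree with comparable intensities between followers. We do the same on large expanders with equal intensities in which every follower hears the leader. With unit intensities, the best network of $N$ followers has $r_c\sim N\ln\ln N/\ln N$. For an observable leader of order $n$, the gap between our conditions grows by at most a factor $n$. For single-output leaders, there are Lévy noises of the same variance under which the first-passage bound holds, up to a factor 22, for all nonlinear strategies.

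## I. Introduction

Cooperative output regulation of heterogeneous multi-agent systems (HMASs) is commonly solved with a distributed observer of the leader and a local regulator at each follower [2]. When the noise on a link is proportional to the relative measurement, the observer gains cannot be made arbitrarily large. Mean square consensus under such noises was studied in [3]–[6]. Adaptive protocols for multiplicative noises in the agents' dynamics were recently given in [7].

Li and Li [1] considered HMASs with an unstable leader and with both additive and multiplicative noises. Let $\sigma$ be the largest multiplicative intensity, $\lambda_0^u$ the sum of the real parts of the leader's unstable eigenvalues, and $\lambda_1$ the smallest eigenvalue of the grounded Laplacian. They showed that bounded tracking is possible if $\sigma^2\lambda_0^u<\lambda_1/4$. For a scalar leader with pole $a$ on a star, they gave the threshold $\sigma^2a<1/2$. They also remarked that better connected graphs should help cooperatability.

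Since $\lambda_1\le1$, their condition requires every link to be good enough to track the leader by itself. It does not say how much the followers can gain by pooling measurements that are individually too noisy.

For one noisy channel, stabilizability is decided by comparing the instability with a capacity [8], [9]. For Gaussian relay networks, cut-set conditions and linear schemes were given in [10], and error decay exponents at high signal-to-noise ratio are the subject of [11]. These results suggest the minimum cut as the answer.

In the present model there is a second obstruction. The noise in a follower's measurement of the leader is proportional to that follower's current error. Information gathered elsewhere therefore improves the measurement only after it has arrived, and the travel time lowers the threshold itself.

In this paper we quantify this obstruction and show that it determines the threshold on broad classes of networks. The contributions are the following.

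(i) We prove a first-passage necessary condition for all linear strategies on all digraphs (Theorem 1). For single-output leaders, we extend it within an absolute constant to nonlinear strategies under suitable Lévy noises (Theorem 6). The study of such noises was proposed in [1, Remark 2].

(ii) We construct a time-invariant observer that pools measurements (Theorem 2). It sends different signals on different links, which the observer of [1] does not. For a first-order leader and an undirected follower graph, it gives the threshold

- on trees, within the factor $1+r_*\bar\sigma^2$ (Theorem 3-I);
- on trees with arbitrary symmetric intensities, within the factor 3 (Theorem 3-II);
- on connected graphs, within a factor depending only on the maximum degree and the ratio of the intensities between followers (Theorem 4).

For example, on a large $D$-dimensional grid with unit intensities, in which each follower hears the leader with intensity $\sigma_0\ge1$, the threshold has order $\sigma_0^{-2/(D+1)}$. The condition of [1] gives order $\sigma_0^{-2}$.

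(iii) When all intensities are equal and every follower hears the leader, we find the order of the threshold on large expanders. For a first-order leader we find its exact asymptotics on the complete graph, which is asymptotically the best digraph (Theorem 5).

Several ingredients have precedents. Bounding information flow by percolation goes back to [12], [13]. Our observer transfers estimates by linear feedback relaying, as in Domanovitz, Khina, Philosof and Kochman [14], who studied the speed of this scheme on a line. It fuses them by attenuated precision weighting, as in consensus propagation [15]. The cost of stale queries is familiar from delayed binary search [16], and consistency of decentralized adaptive querying was proved in [17]. To our knowledge, the resulting renewal law for cooperatability and the matching conditions are new.

Section II states the problem, Section III the results, Section IV an example, and Section V the conclusions. Proofs are in the appendices.

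*Notation:* $\rho(\cdot)$ is the spectral radius, $\|\cdot\|$ the 2-norm, and $\otimes$ the Kronecker product. Inequalities between symmetric matrices are in the semidefinite order. The letter $C$ without subscript denotes a finite constant that may change from line to line.

## II. Problem Formulations

The leader, indexed by $0$, and the followers $i\in\mathcal V=\{1,\dots,N\}$ obey

$$\dot x_0=A_0x_0,\quad y_0=C_0x_0,\qquad \dot x_i=A_ix_i+B_iu_i,\quad y_i=C_ix_i, \tag{1}$$

where $x_0\in\mathbb R^n$ and $y_0,y_i\in\mathbb R^p$. Follower $i$ receives from the agents in $\mathcal N_i\subseteq(\{0\}\cup\mathcal V)\setminus\{i\}$. Let $\mathcal G$ be the digraph of links between followers. We call it undirected if every such link is present in both directions.

The link from $j$ to $i$ turns a relative signal $s_{ij}(t)\in\mathbb R^p$ into

$$dz_{ij}=s_{ij}\,(dt+\sigma_{ij}dw_{2ij})+\Upsilon_{ij}dw_{1ij}. \tag{2}$$

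As in [1], the $w_{lij}$ are scalar standard Brownian motions and $\Upsilon_{ij}\in\mathbb R^p$. Put $c_{ij}=\sigma_{ij}^{-2}$ for $j\in\mathcal N_i$ and $c_{ij}=0$ otherwise. Let $\bar\sigma$ be the largest $\sigma_{ij}$ over the links of $\mathcal G$.

### A. Admissible distributed observation and cooperative control strategies

Each follower runs a finite-dimensional linear controller driven by $y_i$ and the $z_{ij}$. Let $\xi_i$ consist of $x_i$ and the controller state. The closed loop then has the form

$$d\xi_i=F_i(t)\xi_i\,dt+\sum_{j\in\mathcal N_i}G_{ij}(t)\,dz_{ij}, \tag{3}$$

$$s_{i0}=y_0-\tilde E_{i0}(t)\xi_i,\qquad s_{ij}=E_{ij}(t)\xi_j-\tilde E_{ij}(t)\xi_i\quad(j\ne0). \tag{4}$$

The coefficients are deterministic and piecewise continuous, and they may be designed with knowledge of the whole network. A follower may also reset its controller state by a linear map at deterministic instants without a finite accumulation point. We call such strategies *admissible*. They include those of [1], where $s_{ij}=C_0(\hat x_{j0}-\hat x_{i0})$ and a follower uses one gain for all neighboring followers.

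**Definition 1.** A strategy achieves *mean square bounded output tracking* if $\limsup_{t\to\infty}\mathbb E\|y_i(t)-y_0(t)\|^2<\infty$ for all $i$ and all initial values. The system is *cooperatable* if some admissible strategy does so. The *critical rate* $r_c$ of the network is the supremum of $2a$ over all $a>0$ for which the system with $A_0=a$, $C_0=1$ and integrator followers is cooperatable.

Every strategy constructed below also gives $\mathbb E\|y_i-y_0\|^2\to0$ when all $\Upsilon_{ij}=0$.

### B. Assumptions

The following assumptions hold throughout.

**Assumption 1.** For each follower, $(A_i,B_i)$ is stabilizable, $(A_i,C_i)$ is detectable, and the equations $\Pi_iA_0=A_i\Pi_i+B_i\Gamma_i$, $C_i\Pi_i=C_0$ are solvable.

**Assumption 2.** The leader is observable, and $\alpha_0:=\max_k\operatorname{Re}\lambda_k(A_0)>0$.

**Assumption 3.** All the noises $w_{lij}$ are independent, and $\sigma_{ij}>0$ on every link.

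**Assumption 4.** Every follower can be reached from the leader by a directed path.

## III. Main results

Let $\lambda_0^u=\sum_k\max\{\operatorname{Re}\lambda_k(A_0),0\}$. Put $\mu_0=\alpha_0$ if $\operatorname{rank}C_0=n$, and $\mu_0=\lambda_0^u$ otherwise. Then $\alpha_0\le\mu_0\le n\alpha_0$. We have $\mu_0=\alpha_0$ if the leader's state is measured, or if it has just one unstable eigenvalue counting multiplicity.

**Lemma 1.** For every $r>2\mu_0$ there are matrices $L$, $P>0$ and $Q\ge0$ such that

$$LC_0P=Q,\qquad A_0P+PA_0^{\rm T}<Q,\qquad LC_0PC_0^{\rm T}L^{\rm T}\le rQ. \tag{5}$$

This is the classical minimum-energy gain (cf. [9]). A proof is in Appendix A.

**Definition 2.** Give the links of $\mathcal G$ independent exponential passage times with means $\sigma_{ij}^2$. Let $T_{ij}$ be the least total time of a directed path in $\mathcal G$ from $j$ to $i$. Here $T_{ii}=0$, and $T_{ij}=\infty$ if there is no path. For $r>0$ put

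$$\mathcal M(r)=\big[\,c_{j0}\,\mathbb Ee^{-rT_{ij}}\,\big]_{i,j\in\mathcal V}.$$

The *first-passage rate* $r_*$ is the positive solution of

$$\rho(\mathcal M(r))=r. \tag{6}$$

The left side of (6) is continuous, nonincreasing and at least $\max_jc_{j0}>0$. Hence $r_*$ exists and is unique. For nonempty $U\subseteq\mathcal V$, define

$$b_i(U)=c_{i0}+\sum_{j\in\mathcal V\setminus U}c_{ij},\qquad \kappa=\min_U\sum_{i\in U}b_i(U),\qquad R_*=\min\{\kappa,r_*\}.$$

Thus $\kappa$ is the minimum cut.

**Theorem 1.** On any digraph, cooperatability implies $2\alpha_0\le R_*$.

The proofs of all theorems are in Appendix B.

**Remark 1.** In (6), the leader link of follower $j$ contributes its capacity $c_{j0}$, discounted at rate $r$ over the time its information needs to reach follower $i$. If all passage times were zero, $r_*$ would be the cut value $\sum_jc_{j0}$.

We next construct an observer. A *cascade* is an ordered partition $W_1,\dots,W_m$ of $\mathcal V$, together with a spanning tree of each $W_l$ whose edges are links in both directions. For $i\in W_l$, put

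$$\mathcal P_i=\mathcal N_i\cap(\{0\}\cup W_1\cup\dots\cup W_{l-1}),\qquad b_i=\sum_{j\in\mathcal P_i}c_{ij}.$$

We call the links from $\mathcal P_i$ to $i$ *input links*. Given $r>0$ and $i,j\in W_l$, let $\phi_{ij}=\prod_e(1-r\sigma_e^2)$, where $e$ runs over the links of the tree path from $j$ to $i$. In particular $\phi_{ii}=1$.

**Theorem 2.** Suppose that, for some cascade and some $r>2\mu_0$, all tree links satisfy $r\sigma_e^2<1$ and

$$\varrho_l:=\rho\big([\phi_{ij}b_j]_{i,j\in W_l}\big)\ge r,\qquad l=1,\dots,m. \tag{7}$$

Then the time-invariant strategy (9)–(11) below achieves mean square bounded output tracking.

Let $(\Omega_i)_{i\in W_l}$ be a nonnegative Perron eigenvector of the matrix in (7). It is positive because all $\phi_{ij}>0$. Define weights as follows.

- For $j\in\mathcal P_i$, put $\omega_{ij}=c_{ij}\Omega_i/\varrho_l$.
- For a tree neighbor $j$ of $i$, put $\omega_{ij}=\sum_k\phi_{ik}b_k\Omega_k/\varrho_l$, where $k$ runs over the nodes on $j$'s side of the edge $\{i,j\}$.

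All other weights are zero, and links of zero weight are not used. The definitions give

$$\sum_j\omega_{ij}=\Omega_i,\qquad \omega_{ij}=(1-r\sigma_{ij}^2)\sum_{k\ne i}\omega_{jk}\quad\text{on tree links}. \tag{8}$$

Follower $i$ keeps one estimate $\zeta_{ij}\in\mathbb R^n$ of $x_0$ for each incoming link that is used. With $\hat x_{00}=x_0$, set

$$\hat x_{i0}=\frac1{\Omega_i}\sum_j\omega_{ij}\zeta_{ij},\qquad \bar\zeta_{ij}=\frac{\sum_{k\ne i}\omega_{jk}\zeta_{jk}}{\sum_{k\ne i}\omega_{jk}}.$$

The second quantity is computed by follower $j$ for its tree neighbor $i$. Take $L$ from Lemma 1. On input links use

$$s_{ij}=C_0(\hat x_{j0}-\hat x_{i0}),\qquad d\zeta_{ij}=A_0\zeta_{ij}dt+L\big[dz_{ij}+C_0(\hat x_{i0}-\zeta_{ij})dt\big]. \tag{9}$$

On tree links use

$$s_{ij}=C_0(\bar\zeta_{ij}-\zeta_{ij}),\qquad d\zeta_{ij}=A_0\zeta_{ij}dt+\frac{1}{r\sigma_{ij}^2}L\,dz_{ij}. \tag{10}$$

The control is the certainty equivalence law of [1], [2]:

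$$\dot{\hat x}_i=A_i\hat x_i+B_iu_i+H_i(y_i-C_i\hat x_i),\qquad u_i=K_{1i}\hat x_i+(\Gamma_i-K_{1i}\Pi_i)\hat x_{i0}, \tag{11}$$

where $A_i+B_iK_{1i}$ and $A_i-H_iC_i$ are Hurwitz.

**Remark 2.** In (9), the pooled estimate $\hat x_{i0}$ is subtracted before the noise acts and is added back afterwards. The noise is therefore proportional to the small pooled error, while the drift of $\zeta_{ij}$ does not involve the other estimates in $W_l$. This allows pooling without counting any information twice.

On trees, condition (7) nearly coincides with (6). For connected $U\subseteq\mathcal V$, let $r_*(U)$ be the first-passage rate of the subgraph induced by $U$, with $b_j(U)$ in place of $c_{j0}$.

**Theorem 3.** Let $\mathcal G$ be an undirected tree with $N\ge2$. The leader links are arbitrary.

(I) The system is cooperatable if $2\mu_0<r_*/(1+r_*\bar\sigma^2)$. In particular,

$$\frac1{r_*}\le\frac1{r_c}\le\frac1{r_*}+\bar\sigma^2 .$$

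(II) Suppose also that $\sigma_{ij}=\sigma_{ji}$ on $\mathcal G$, and let $\hat r$ be the minimum of $r_*(U)$ over connected $U$. Then $2\alpha_0\le\hat r$ is necessary and $2\mu_0<\hat r/3$ is sufficient for cooperatability. In particular, $\hat r/3\le r_c\le\hat r$.

For graphs with cycles, put $\bar c=\max_i\sum_{j\in\mathcal V}c_{ij}$ and $\beta=\bar c\,\bar\sigma^2$. If all links of $\mathcal G$ have the same intensity, $\beta$ is the maximum degree of $\mathcal G$.

**Theorem 4.** Let $\mathcal G$ be undirected and connected with $N\ge2$. The leader links are arbitrary. The system is cooperatable if $2\mu_0<R_*/(11\beta)$. In particular,

$$\frac{R_*}{11\beta}\le r_c\le R_* .$$

**Corollary 1.** Let $\mathcal G$ be the grid $\{1,\dots,\ell\}^D$, $\ell\ge2$, with unit intensities. Let every follower hear the leader with intensity $\sigma_0\ge1$. Then, up to factors depending only on $D$, both $r_c$ and $R_*$ equal

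$$\min\{N\sigma_0^{-2},\ \sigma_0^{-2/(D+1)}\}.$$

In this example $\kappa\ge\min\{N\sigma_0^{-2},1\}$, so $\kappa/r_c$ is unbounded.

On graphs of large degree, one tree uses too few of the links, and we use a periodic observer instead. Define

$$\Lambda_N(d)=\frac{d}{\ln N}\,\ln\frac{2N\ln N}{d},\qquad q=\lceil n/p\rceil .$$

**Theorem 5.** Suppose that all links, including the leader links, have intensity $\sigma$.

(I) On any digraph with $N\ge4$ and $|\mathcal N_i|\le d\le N$ for all $i$, we have $\sigma^2R_*\le\Lambda_N(d)$.

(II) For each $\epsilon\in(0,1)$ there is $N_0=N_0(\epsilon,A_0,C_0)$ with the following property. Let $N\ge N_0$, let $\mathcal G$ be undirected with algebraic connectivity $\lambda_2>0$, and let every follower hear the leader. Then the system is cooperatable if

$$4q\sigma^2\alpha_0\le(1-\epsilon)\Lambda_N(\lambda_2).$$

If $\mathcal G$ is complete, then $2q\sigma^2\alpha_0\le(1-\epsilon)\Lambda_N(N)$ suffices.

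**Remark 3.** The two parts agree within a constant factor for a fixed leader whenever $\lambda_2$ is at least a constant times the maximum degree. They also show that the largest critical rate over all digraphs with $N$ followers and common intensity $\sigma$ is

$$(1+o(1))\,\frac{N\ln\ln N}{\sigma^2\ln N}.$$

The complete graph attains this value asymptotically. Its minimum cut is $N/\sigma^2$, while the condition of [1] allows only $2a<1/(2\sigma^2)$.

Finally, we drop linearity. In a *causal strategy*, follower $i$'s terms in (4) are arbitrary measurable functions of time and of the data $z_{ij}$, $j\in\mathcal N_i$, received strictly before that time. Its output $y_i(t)$ is any measurable function of its data up to time $t$. The followers' initial states are fixed.

**Theorem 6.** Let $p=1$ and all $\Upsilon_{ij}=0$, on any digraph. Suppose $2\alpha_0>\min\{\kappa,22r_*\}$. Then the $w_{2ij}$ can be replaced by independent Lévy processes with mean $0$ and variance $t$ such that no causal strategy achieves mean square bounded output tracking for all $x_0(0)$.

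**Remark 4.** Such a replacement does not change the second moments under a linear strategy. Hence, for $p=1$, in the cases where Theorems 4 and 5 are tight up to constants, their linear observers are optimal up to constants among all strategies required to work for every such noise law.

Theorem 6 is not a statement about Brownian noise. In that case the quadratic variation of $z_{ij}$ reveals $|s_{ij}|$ to a nonlinear receiver. Nonlinear gains under a known multiplicative noise law are studied in discrete time in [18].

## IV. Numerical example

Consider a line of $N=1000$ followers with $\sigma_{ij}=0.1$ between neighbors. Each follower hears a scalar leader $\dot x_0=ax_0$ with $\sigma_{i0}=10$.

Here $\mathbb Ee^{-rT_{ij}}=(1+r/100)^{-|i-j|}$, so the row sums of $\mathcal M(r)$ are at most $0.01(200+r)/r$. This is less than $r$ at $r=1.42$. Hence $r_*<1.42$.

In Theorem 2 take one tree and $r=1.35$. Then $\phi_{ij}=\phi^{|i-j|}$ with $\phi=0.9865$. The Rayleigh quotient of the all-ones vector gives

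$$\varrho_1\ge0.01\left[\frac{1+\phi}{1-\phi}-\frac{2\phi}{N(1-\phi)^2}\right]>1.36>r .$$

The resulting conditions compare as follows.

| Condition | Type | Range of $a$ |
|---|---|---|
| [1, Theorem 1] | sufficient | $a<0.0025$ |
| Each follower tracks alone | sufficient | $a<0.005$ |
| Theorem 2 | sufficient | $a<0.675$ |
| Theorem 1 | necessary | $a<0.71$ |
| Minimum cut | necessary | $a\le5$ |

Pooling raises the threshold at least 135-fold, and the observer (9)–(10) is within about five percent of the best linear strategy.

## V. Conclusion

Under multiplicative measurement noises, cooperatability by linear strategies is limited both by the minimum cut and by a first-passage rate. We obtained matching sufficient conditions on trees, on undirected graphs of bounded degree with comparable intensities between followers, and on large expanders with equal intensities in which all followers hear the leader.

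Some questions remain. We do not determine the threshold within a constant on every digraph, and for general leaders a gap of at most a factor $n$ remains. Our gains are computed from the whole network, and we claim no bound on the tracking error that is uniform in $N$.

## Appendix A. Definitions and Lemmas

*Proof of Lemma 1.* If $\operatorname{rank}C_0=n$, choose $L$ with $LC_0=rI$, choose $P>0$ with $A_0P+PA_0^{\rm T}<rP$, and put $Q=rP$.

Otherwise, for $\delta>0$ let $P>0$ be the stabilizing solution of

$$A_0P+PA_0^{\rm T}-PC_0^{\rm T}C_0P+\delta I=0 .$$

The eigenvalues of $A_0-PC_0^{\rm T}C_0$ are the stable eigenvalues of the associated Hamiltonian matrix. As $\delta\to0$, the spectrum of that matrix tends to $\{\pm\lambda_k(A_0)\}$. Therefore

$$\operatorname{Tr}(C_0PC_0^{\rm T})=\operatorname{Tr}A_0-\operatorname{Tr}(A_0-PC_0^{\rm T}C_0)\to\sum_k(\operatorname{Re}\lambda_k+|\operatorname{Re}\lambda_k|)=2\lambda_0^u .$$

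For small $\delta$ we get $C_0PC_0^{\rm T}\le rI$. Take $L=PC_0^{\rm T}$ and $Q=LL^{\rm T}$. $\square$

**Lemma 2.** Let $\gamma\ge1$ and $r>\gamma r_*$. Suppose nonnegative, measurable, locally bounded functions $m_i$ satisfy

$$m_i(t)\le1+\gamma\sum_jc_{j0}\int_0^t\mathbb P(T_{ij}\le t-s)\,m_j(s)\,ds .$$

Then $m_i(t)\le Ce^{rt}$, where $C$ depends only on $\gamma$, $r$ and the network.

*Proof.* We have $\gamma\rho(\mathcal M(r))\le\gamma r_*<\vartheta r$ for some $\vartheta<1$. The vector $g=\sum_{k\ge0}(\gamma\mathcal M(r)/(\vartheta r))^k\mathbf 1$ satisfies $g\ge\mathbf 1$ and $\gamma\mathcal M(r)g\le\vartheta rg$ entrywise.

Let $B=\max_i\sup_{s\le t}e^{-rs}m_i(s)/g_i$, which is finite. Since $\int_0^\infty e^{-rs}\mathbb P(T_{ij}\le s)ds=\mathbb Ee^{-rT_{ij}}/r$, the hypothesis gives $B\le1+\vartheta B$. Thus $B\le1/(1-\vartheta)$. $\square$

For the necessary conditions, fix a real vector $v$ such that $h(t)=C_0e^{A_0t}v$ satisfies

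$$\limsup_{t\to\infty}e^{-\alpha_0t}\|h(t)\|>0. \tag{12}$$

By observability, the real or imaginary part of an eigenvector for an eigenvalue of real part $\alpha_0$ will do. Let $x_0(0)=\theta v$, so that $y_0=\theta h$.

In the next lemma, $\theta$ and all entries of the $\xi_i(0)$ are independent standard normal variables, independent of the noises. For nonempty $U\subseteq\mathcal V$, let $\xi_U$ stack the $\xi_i$, $i\in U$, and define

$$v_U(t)=\min_\ell\mathbb E(\theta-\ell^{\rm T}\xi_U(t))^2,\qquad J_U=1/v_U .$$

Write $J_i$ for $J_{\{i\}}$. Then $J_U(0)=1$, and $J_U$ increases with $U$.

**Lemma 3.** For an admissible strategy whose resets are invertible, $J_U$ is continuous and piecewise $C^1$, and

$$\dot J_U\le\sum_{i\in U}\sum_{j\in\mathcal V\setminus U}c_{ij}\,J_U\Big(1-\frac{J_U}{J_{U\cup\{j\}}}\Big)+\sum_{i\in U}c_{i0}J_i . \tag{13}$$

*Proof.* Between resets, the second moment matrix of $(\theta,\xi_{\mathcal V})$ solves a linear differential equation. It is positive definite, because it dominates $\Phi\Phi^{\rm T}$, where $\Phi$ is the invertible transition matrix of the drift and resets. Its Schur complement $v_U$ is therefore positive and piecewise $C^1$. Invertible local resets do not change $v_U$.

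Let $\ell=(\ell_i)$ be the minimizer at time $t$, and put

$$\varepsilon_U=\theta-\ell^{\rm T}\xi_U,\qquad f_{ij}=\ell_i^{\rm T}G_{ij}s_{ij}.$$

By optimality we may hold $\ell$ fixed when differentiating, and $\varepsilon_U$ is orthogonal to the entries of $\xi_U$. The terms $F_i\xi_i$ thus drop out of Itô's formula. Discarding the nonnegative contribution of the additive noises gives

$$-\dot v_U\le\sum_{i\in U}\sum_{j\in\mathcal N_i}\big(2\mathbb E[\varepsilon_Uf_{ij}]-\sigma_{ij}^2\mathbb Ef_{ij}^2\big).$$

If $f_{ij}$ lies in a subspace of $L^2$, its term is at most $c_{ij}$ times the squared norm of the projection of $\varepsilon_U$ onto that subspace. There are three cases.

- If $j\in U$, use the span of $\xi_U$. The projection is zero.
- If $j\in\mathcal V\setminus U$, use the span of $\xi_{U\cup\{j\}}$. The squared norm is $v_U-v_{U\cup\{j\}}$.
- If $j=0$, use the span of $(\theta,\xi_i)$. It is the orthogonal sum of the span of $\xi_i$ and the line through $\varepsilon_{\{i\}}$. Since $\mathbb E[\varepsilon_U\varepsilon_{\{i\}}]=\mathbb E[\varepsilon_U\theta]=v_U$, the squared norm is $v_U^2/v_{\{i\}}$.

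Dividing by $v_U^2$ gives (13). $\square$

**Lemma 4.** Let $\mathcal G$ be undirected and connected, with graph distance $d_{ij}$. For $0<r\le3\bar c$,

$$e^{-r\bar\sigma^2d_{ij}}\le\mathbb Ee^{-rT_{ij}}\le2^{-rd_{ij}/(3\bar c)} .$$

*Proof.* The lower bound follows from $\mathbb ET_{ij}\le\bar\sigma^2d_{ij}$ and Jensen's inequality. For $i\ne j$, summing over simple paths from $j$ to $i$ gives

$$\mathbb Ee^{-3\bar cT_{ij}}\le\sum_{\text{paths}}\prod_e\frac{c_e}{3\bar c}\le\sum_{k\ge d_{ij}}3^{-k}\le2^{-d_{ij}} .$$

Apply Jensen's inequality to the concave power $r/(3\bar c)$. $\square$

**Lemma 5.** Under (11), if $\mathbb E\|\hat x_{i0}-x_0\|^2$ is bounded, or tends to zero, then the same holds for $\mathbb E\|y_i-y_0\|^2$.

*Proof.* The error $\hat x_i-x_i$ decays exponentially. The variable $\tilde x_i=x_i-\Pi_ix_0$ satisfies $y_i-y_0=C_i\tilde x_i$ and

$$\dot{\tilde x}_i=(A_i+B_iK_{1i})\tilde x_i+B_iK_{1i}(\hat x_i-x_i)+B_i(\Gamma_i-K_{1i}\Pi_i)(\hat x_{i0}-x_0).$$

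Use variation of constants and Minkowski's inequality. $\square$

## Appendix B. Proof of theorems

### Proof of Theorem 1

Take the random initial values of Lemma 3. The tracking error is affine in the initial values, so bounded tracking for all deterministic initial values implies bounded tracking for these. Since $y_i$ is linear in $\xi_i$,

$$\mathbb E\|y_i(t)-y_0(t)\|^2\ge\|h(t)\|^2/J_i(t). \tag{14}$$

Suppose first that the resets are invertible. For a set $U$ attaining $\kappa$, (13) gives $\dot J_U\le\kappa J_U$. Hence $J_i\le e^{\kappa t}$ for $i\in U$.

Next fix any $i$ and let $U_s=\{j:T_{ij}\le s\}$. By lack of memory, $U_s$ is a Markov chain that starts at $\{i\}$ and jumps from $U$ to $U\cup\{j\}$ at rate $\sum_{k\in U}c_{kj}$. Let $\mathcal A$ be its generator. For $J'\ge J>0$ we have $J(1-J/J')\le J'-J$, so (13) implies

$$\dot J_U\le(\mathcal AJ)_U+\sum_{j\in U}c_{j0}J_j .$$

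Consequently,

$$\frac d{ds}\mathbb EJ_{U_s}(t-s)\ge-\sum_jc_{j0}\mathbb P(T_{ij}\le s)J_j(t-s).$$

Integrating over $[0,t]$ shows that the $J_i$ satisfy the hypothesis of Lemma 2 with $\gamma=1$. Thus $J_i(t)\le Ce^{rt}$ for every $r>r_*$.

The resulting lower bounds in (14) do not depend on the strategy. At fixed $t$, the left side of (14) is continuous in the finitely many reset matrices used so far. The bounds therefore hold for singular resets as well. By (12), bounded tracking requires $2\alpha_0\le\kappa$ and $2\alpha_0\le r_*$. $\square$

### Proof of Theorem 2

Fix $W_l$. For now, set the additive noises and the errors of earlier sets to zero.

Index the used links into $W_l$ by $e=(i,j)$, with coordinate vectors $\iota_e$. Put $k_e=1$ on input links and $k_e=1/(r\sigma_e^2)>1$ on tree links. The stacked error $\varepsilon=(\zeta_e-x_0)_e$ satisfies

$$d\varepsilon=(I\otimes A_0-\mathcal K\otimes LC_0)\varepsilon\,dt+\sum_e\sigma_ek_e(\iota_eg_e^{\rm T}\otimes LC_0)\varepsilon\,dw_{2e}. \tag{15}$$

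The matrix $\mathcal K$ and the vectors $g_e$ act on a scalar array $\eta$ as follows.

- On an input link, $(\mathcal K\eta)_e=\eta_e$ and $g_e^{\rm T}\eta=-\sum_k\omega_{ik}\eta_{ik}/\Omega_i$.
- On a tree link, $g_e^{\rm T}\eta=\bar\eta_e-\eta_e$ and $(\mathcal K\eta)_e=-k_eg_e^{\rm T}\eta$. Here $\bar\eta_e$ is the same weighted average as $\bar\zeta_e$.

The drift on a tree link $(i,j)$ involves only that link and the links $(j,k)$ with $k\ne i$. On a tree this dependence has no cycles. So $\mathcal K$ is triangular in a suitable order, with diagonal entries $k_e\ge1$.

*Step 1: an auxiliary scalar system.* Let $\eta$ be the stationary solution of

$$d\eta=(\tfrac12I-\mathcal K)\eta\,dt+\operatorname{diag}(\omega_e^{-1/2})\,dw,$$

where $w$ is a standard vector Brownian motion. Its covariance $X>0$ satisfies

$$X-\mathcal KX-X\mathcal K^{\rm T}+\operatorname{diag}(1/\omega_e)=0. \tag{16}$$

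We normalize spectral densities so that $1/(\nu^2+b^2)$ has variance $1/(2b)$. Let $f(\nu)=1/(\nu^2+1/4)$.

We claim that $\eta_e$ has density $f/\omega_e$. This is immediate on input links, and we proceed by induction in the triangular order.

On a tree link $e=(i,j)$, the processes $\eta_{jk}$, $k\ne i$, are driven by disjoint sets of Brownian motions, none containing $w_e$. By (8), $\bar\eta_e$ therefore has density

$$\frac{f}{\sum_{k\ne i}\omega_{jk}}=\Big(1-\frac1{k_e}\Big)\frac f{\omega_e}.$$

Since $d\eta_e=[-(k_e-\frac12)\eta_e+k_e\bar\eta_e]dt+\omega_e^{-1/2}dw_e$, the density of $\eta_e$ is

$$\frac1{\omega_e}\cdot\frac{k_e(k_e-1)f(\nu)+1}{\nu^2+(k_e-\frac12)^2}=\frac{f(\nu)}{\omega_e}.$$

This proves the claim.

The transfer function from $\bar\eta_e$ to $\bar\eta_e-\eta_e$ is $(s-\frac12)/(s+k_e-\frac12)$. Hence $\bar\eta_e-\eta_e$ has density

$$\frac1{\omega_e}\cdot\frac{2-1/k_e}{\nu^2+(k_e-\frac12)^2},$$

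and so $g_e^{\rm T}Xg_e=1/(k_e\omega_e)$ on tree links.

On an input link, the $\eta_{ik}$ are independent for different $k$, so $g_e^{\rm T}Xg_e=1/\Omega_i$. Also $1/\omega_e=\varrho_l\sigma_e^2/\Omega_i$ with $\varrho_l\ge r$. On both kinds of link, therefore,

$$r\sigma_e^2k_e^2\,g_e^{\rm T}Xg_e\le1/\omega_e. \tag{17}$$

*Step 2: mean square stability.* The second moment of (15) satisfies $\dot Y=\mathcal S(Y)$ for a linear operator $\mathcal S$. By (5), (17) and (16),

$$\begin{aligned}\mathcal S(X\otimes P)&\le X\otimes(A_0P+PA_0^{\rm T})+\big[\operatorname{diag}(1/\omega_e)-\mathcal KX-X\mathcal K^{\rm T}\big]\otimes Q\\&=X\otimes(A_0P+PA_0^{\rm T}-Q)\le-\delta\,X\otimes P\end{aligned}$$

for some $\delta>0$. The flow $e^{t\mathcal S}$ preserves the semidefinite order. It follows that $e^{t\mathcal S}(X\otimes P)\le e^{-\delta t}X\otimes P$, so (15) is mean square exponentially stable.

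*Step 3: the cascade.* By Step 2, there is $\tilde P>0$ with $\mathcal S^*(\tilde P)=-I$. Restore the additive noises and the errors of earlier sets. They enter the drift and diffusion of (15) additively. Itô's formula and Young's inequality give

$$\frac d{dt}\mathbb E[\varepsilon^{\rm T}\tilde P\varepsilon]\le-\tfrac12\mathbb E\|\varepsilon\|^2+C\sum_{j\in W_1\cup\dots\cup W_{l-1}}\mathbb E\|\hat x_{j0}-x_0\|^2+C\sum_e\|\Upsilon_e\|^2 .$$

By induction on $l$, all estimation errors are mean square bounded, and they tend to zero if there are no additive noises. Lemma 5 completes the proof. $\square$

### Proof of Theorem 3

On a tree, $\mathbb Ee^{-RT_{ij}}=\prod_e(1+R\sigma_e^2)^{-1}$, with the product over the path from $j$ to $i$. Moreover,

$$r\le\frac R{1+R\sigma_e^2}\quad\Longrightarrow\quad1-r\sigma_e^2\ge\frac1{1+R\sigma_e^2}. \tag{18}$$

(I) Take $W_1=\mathcal V$ and $r=r_*/(1+r_*\bar\sigma^2)$. By (18) with $R=r_*$, we have $\varrho_1\ge\rho(\mathcal M(r_*))=r_*\ge r$. Theorem 2 gives sufficiency, and Theorem 1 gives $r_c\le r_*$.

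(II) *Necessity.* Fix a connected $U$. As before, we may assume that the resets are invertible.

Each component $S$ of $\mathcal G\setminus U$ is joined to $U$ by exactly one edge $\{j,i\}$, with $j\in S$ and $i\in U$. The drift of $\xi_S$ thus has the form $F_S\xi_S+E_S\xi_i+f_S\theta$ with deterministic coefficients. Let $m_S$ solve $\dot m_S=F_Sm_S+f_S$, $m_S(0)=0$, subject to the same resets as $\xi_S$.

Then $\xi_S'=\xi_S-m_S\theta$ has drift $F_S\xi_S'+E_S\xi_i$. Append $\xi'_S$ to the state of follower $i$, and do this for every $S$. The enlarged states have the following properties.

- They arise from an invertible change of the variables $(\theta,\xi_{\mathcal V})$, and their initial values are independent of $\theta$.
- The drift of $\xi_S'$ is linear in the enlarged state of $i$.
- The diffusion of $\xi_S'$ is driven by the noises of links into $S$. These are independent of the noises of links into $U$, so they add only nonnegative terms to the derivatives of the prediction errors.
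- The signal $s_{ij}$ is linear in $\theta$ and the enlarged state of $i$, just as for a leader link.

The proof of Lemma 3 therefore applies to the network $U$, with $b_i(U)$ in place of $c_{i0}$. The proof of Theorem 1 then gives $2\alpha_0\le r_*(U)$.

*Sufficiency.* Delete the edges with $c_{ij}<\hat r/2$. The remaining components, joined by the deleted edges, form a tree. Root it, and order the components so that children precede parents. This defines a cascade.

For a component $W$, put $\Psi=[\mathbb Ee^{-\hat rT_{ij}}]_{i,j\in W}$. Its entries are the connection probabilities when edge $e$ is kept independently with probability $(1+\hat r\sigma_e^2)^{-1}$. Thus $\Psi$ is an average of block all-ones matrices. It is positive semidefinite with unit diagonal.

Since $r_*(W)\ge\hat r$, we have $\rho(\Psi\operatorname{diag}b_i(W))\ge\hat r$. The numbers $b_i$ of the cascade differ from $b_i(W)$ only through the edge to the parent. So they differ in at most one entry, and by less than $\hat r/2$. Weyl's inequality for $\Psi^{1/2}\operatorname{diag}(b_i)\Psi^{1/2}$ gives $\rho(\Psi\operatorname{diag}b_i)\ge\hat r/2$.

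The retained edges have $\hat r\sigma_e^2\le2$, so (18) applies with $R=\hat r$ and $r=\hat r/3$. Hence (7) holds, and Theorem 2 applies. $\square$

### Proof of Theorem 4

Put $r=R_*/(11\beta)$, and note that $\beta\ge1$.

Suppose first that $R_*>3\bar c$. Since $R_*\le\kappa\le c_{i0}+\bar c$, we have $c_{i0}\ge2R_*/3\ge r$ for every $i$. A cascade of singletons satisfies (7).

Otherwise, put $u=R_*/(3\bar c)\le1$. Since $\rho(\mathcal M(R_*))\ge R_*$, some row $o$ of $\mathcal M(R_*)$ has sum at least $R_*$. By Lemma 4,

$$\sum_jc_{j0}\psi_j^2\ge R_*,\qquad\text{where }\psi_j=2^{-ud_{oj}/2}.$$

Take $W_1=\mathcal V$ with a breadth-first spanning tree rooted at $o$. On each of its links,

$$1-r\sigma_e^2\ge1-\tfrac{3}{11}u\ge\big(\tfrac8{11}\big)^u\ge2^{-u/2}.$$

The tree path from $j$ to $i$ has at most $d_{oi}+d_{oj}$ links, so $\phi_{ij}\ge\psi_i\psi_j$. Comparison with a rank-one matrix gives $\varrho_1\ge\sum_jc_{j0}\psi_j^2\ge r$.

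In both cases Theorem 2 applies. The upper bound on $r_c$ is Theorem 1. $\square$

### Proof of Corollary 1

Let $c=\sigma_0^{-2}$ and $m=\min\{Nc,c^{1/(D+1)}\}\le1$. Constants here depend only on $D$. We have $m\le\kappa\le1+\bar c\le3\bar c$.

For $r\le1$, Lemma 4 shows that every row sum of $\mathcal M(r)$ is at least $\delta c\min\{N,r^{-D}\}$, for some $\delta\in(0,1]$. At $r=\delta m$ this is at least $r$. Hence $R_*\ge\delta m$.

The upper bound of Lemma 4 gives

$$R_*\le\rho(\mathcal M(R_*))\le c\min\{N,CR_*^{-D}\},$$

so $R_*\le Cm$. Now apply Theorem 4 with $\beta\le2D$. $\square$

### Proof of Theorem 5

(I) By scaling, take $\sigma=1$. Then $R_*\le\kappa\le d$. The chain $U_t$ in the proof of Theorem 1 jumps at rate at most $d|U_t|$, so $\mathbb E|U_t|\le\min\{e^{dt},N\}$.

Row $i$ of $\mathcal M(r)$ has sum at most $r\int_0^\infty e^{-rt}\mathbb E|U_t|dt$. Put $t_0=(\ln N)/d$. From $\rho(\mathcal M(R_*))\ge R_*$ we obtain

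$$1\le\int_0^\infty e^{-R_*t}\min\{e^{dt},N\}dt\le Ne^{-R_*t_0}\Big(t_0+\frac1{R_*}\Big).$$

If $R_*t_0\ge1$, this gives $R_*t_0\le\ln(2Nt_0)$. If $R_*t_0<1$, the same inequality holds because $2Nt_0\ge2\ln4>e$. This is the claim.

(II) In this part, constants depend only on $(A_0,C_0)$. Put

$$Z=\frac{2N\ln N}{\lambda_2},\qquad \eta=\frac{\ln Z}{Z}.$$

Since $\lambda_2\le N$, we have $Z\ge2\ln N$. Either hypothesis implies $\sigma^2/N\le C\eta$.

We describe one period of the observer, measuring time from its start, and first ignore the additive noises. Let $x$ be the leader's state at the start. Follower $i$ holds a fixed estimate $\chi_i$ of $x$ and uses $\hat x_{i0}(t)=e^{A_0t}\chi_i$ in (11). It also has a working estimate $\zeta_i$, initially equal to $\chi_i$. Put

$$V=\frac1N\sum_i\mathbb E\|\chi_i-x\|^2 .$$

*Measuring.* On $[0,1]$, use $s_{i0}=y_0-C_0e^{A_0t}\chi_i$ and

$$d\zeta_i=\mathcal O^{-1}e^{A_0^{\rm T}t}C_0^{\rm T}dz_{i0},\qquad \mathcal O=\int_0^1e^{A_0^{\rm T}t}C_0^{\rm T}C_0e^{A_0t}dt .$$

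At time 1, the error $\varepsilon_i=\zeta_i-x$ is a stochastic integral against $w_{2i0}$. These errors are orthogonal, have zero conditional mean given the past of the period, and satisfy $\mathbb E\|\varepsilon_i\|^2\le C\sigma^2\mathbb E\|\chi_i-x\|^2$.

Split the coordinates into $q$ blocks of size at most $p$, and treat the blocks one after another. In the rest of the period, all vectors are restricted to the current block. With $\bar\varepsilon=N^{-1}\sum_i\varepsilon_i$, put

$$S=\mathbb E\|\bar\varepsilon\|^2,\qquad \Delta=\frac1N\sum_i\mathbb E\|\varepsilon_i-\bar\varepsilon\|^2,\qquad Y=S+\frac\Delta N .$$

The average squared error is $S+\Delta$. Initially $Y\le C\eta V$. A prime denotes differentiation with respect to the scaled time $t/\sigma^2$.

*Averaging.* On the links of $\mathcal G$, use $s_{ij}=\zeta_j-\zeta_i$ and $d\zeta_i=(2\sigma^2)^{-1}\sum_jdz_{ij}$. Let

$$\mathcal E=\frac1N\sum_{\{i,j\}}\mathbb E\|\varepsilon_i-\varepsilon_j\|^2\ge\lambda_2\Delta,$$

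where the sum is over edges. Itô's formula gives $(S+\Delta)'=-\mathcal E/2$ and $S'=\mathcal E/(2N)$. Hence

$$Y'\le0,\qquad \Delta'\le-\lambda_2\Delta/2. \tag{19}$$

After scaled time $2(\ln N)/\lambda_2$, the quantity $\Delta$ has been divided by at least $N$. Therefore $S+\Delta\le C\eta V$.

*Faster averaging on the complete graph.* Here $\lambda_2=N$ and $Z=2\ln N$. First use

$$s_{ij}=\zeta_j-\chi_i,\qquad d\zeta_i=\sigma^{-2}\sum_{j\in\mathcal V\setminus\{i\}}\big[dz_{ij}+(\chi_i-\zeta_i)dt\big].$$

The $\varepsilon_j$ keep zero conditional mean, so they are orthogonal to the $\chi_i-x$. It follows that

$$H:=\frac1{N^2}\sum_{i\ne j}\mathbb E\|s_{ij}\|^2\le S+\Delta+V .$$

Itô's formula gives $S'=H$ and $\Delta'\le-2N\Delta+NH$. Therefore

$$Y'\le2(Y+V),\qquad \Delta'\le-N\Delta+N(Y+V).$$

Over scaled time $(\ln N)/N$, the first inequality keeps $Y\le C\eta V$. The second then gives $\Delta\le CV$ at the end. Now apply ordinary averaging for scaled time $2(\ln\ln N)/N$. By (19),

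$$S+\Delta\le C\eta V+CV/\ln N\le C\eta V .$$

*Closing the period.* The period is $\Theta=1+2q\sigma^2(\ln N)/\lambda_2$ for the first scheme. It is $\Theta=1+q\sigma^2(\ln N+2\ln\ln N)/N$ for the second. In both cases the corresponding hypothesis gives

$$2\alpha_0\Theta\le C+(1-\epsilon)\ln Z .$$

At time $\Theta$, reset both $\chi_i$ and $\zeta_i$ to $e^{A_0\Theta}\zeta_i$. Since $\|e^{A_0\Theta}\|^2\le C\Theta^{2n}e^{2\alpha_0\Theta}$, the new value of $V$ is at most

$$C(\ln Z)^{2n+1}Z^{-\epsilon}\,V .$$

This is at most $V/2$ when $N\ge N_0$.

Over one period, the response to the additive noises has finite second moment and is orthogonal to the homogeneous response. Thus the values at successive period starts satisfy $V_{k+1}\le V_k/2+C_\Upsilon$ for $k\ge1$. The constant $C_\Upsilon$ may depend on the network, and it is zero without additive noises. Finally, $\hat x_{i0}-x_0=e^{A_0t}(\chi_i-x)$ within a period, so Lemma 5 applies. $\square$

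### Proof of Theorem 6

We choose each $t+\sigma_{ij}w_{2ij}(t)$ to be a compound Poisson process without drift, with mean $t$ and variance $\sigma_{ij}^2t$. We call its jump times the *rings* of the link. Data change only at rings, so every causal strategy defines a unique closed loop. Write $\mathbb P_\theta$ for its law when $x_0(0)=\theta v$.

*Case $2\alpha_0>\kappa$.* On each link take jumps of size $\sigma_{ij}^2$ at rate $c_{ij}$. Let $U$ attain $\kappa$. With probability $e^{-\kappa t}$, no link entering $U$ rings by time $t$. On this event the outputs in $U$ do not depend on $\theta$.

For $i\in U$, the mean square errors for $\theta=1$ and $\theta=-1$ therefore have average at least $e^{-\kappa t}h(t)^2$. This is unbounded by (12).

*Case $\alpha_0>11r_*$.* Keep these noises on $\mathcal G$. On the leader link of follower $j$, take jumps uniform on $[0,\frac32\sigma_{j0}^2]$ at rate $\frac43c_{j0}$. The mean and variance are again as required.

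Let $\tau_j(t,\theta,\eta)$ be the total variation distance between the laws of follower $j$'s data up to time $t$ under $\mathbb P_\theta$ and $\mathbb P_{\theta+\eta}$. Fix $\epsilon>0$ and put

$$m_j(t)=1+\sup_{|\eta|\ge\epsilon}|\eta|^{-1/2}\int_0^1\tau_j(t,\theta,\eta)\,d\theta .$$

This function is bounded and nondecreasing. Let $\bar{\mathbb P}$ be the joint law when $\theta$ is uniform on $[0,1]$.

*Step 1: no estimate is too often close to $\theta$.* Let $\hat\theta$ be any function of follower $j$'s data up to time $t$, and put $g(\theta)=\mathbb P_\theta(\hat\theta\le\theta)$. For $x\ge\epsilon$,

$$\mathbb P_\theta(|\hat\theta-\theta|<x)\le g(\theta+x)-g(\theta-x)+\tau_j(t,\theta,x)+\tau_j(t,\theta,-x).$$

Since $0\le g\le1$, the integral of $g(\theta+x)-g(\theta-x)$ over $[0,1]$ is at most $\min\{1,2x\}\le2\sqrt x$. Hence

$$\bar{\mathbb P}(|\hat\theta-\theta|<x)\le2m_j(t)\sqrt x. \tag{20}$$

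For $|\eta|\ge\epsilon$, it follows that

$$\bar{\mathbb E}\min\Big\{1,\frac{|\eta|}{|\hat\theta-\theta|}\Big\}=\int_0^1\bar{\mathbb P}\Big(|\hat\theta-\theta|<\frac{|\eta|}u\Big)du\le4m_j(t)\sqrt{|\eta|}. \tag{21}$$

*Step 2: coupling.* Run the systems with parameters $\theta$ and $\theta+\eta$ using the same rings. The function $h$ is analytic and not identically zero. So, for almost every $s$, we can write $s_{j0}(s)=h(s)(\theta-\hat\theta_j(s))$ in the first run, where $\hat\theta_j(s)$ depends only on follower $j$'s earlier data.

At a leader ring at $(j,s)$, couple the two received values maximally if follower $j$'s earlier data agree in the two runs. Otherwise draw them independently.

The uniform laws on the segments from $0$ to $x$ and from $0$ to $x'$ have total variation distance at most $\min\{1,|x-x'|/|x|\}$. So, given the past, this ring creates a first disagreement at $j$ with probability at most $\min\{1,|\eta|/|\theta-\hat\theta_j(s)|\}$.

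The jump sizes on $\mathcal G$ are deterministic. A ring there can create a first disagreement only if the sender's data already disagree. Tracing backwards, a disagreement at $(i,t)$ requires two things:

- a first disagreement created by some leader ring $(j,s)$;
- a chain of later rings, at increasing times, along a path from $j$ to $i$, completed by time $t$.

The second event is independent of everything up to time $s$. By lack of memory, its probability is $\mathbb P(T_{ij}\le t-s)$. A union bound and the compensation formula for Poisson processes give

$$\tau_i(t,\theta,\eta)\le\frac43\sum_jc_{j0}\int_0^t\mathbb P(T_{ij}\le t-s)\,\mathbb E_\theta\min\Big\{1,\frac{|\eta|}{|\theta-\hat\theta_j(s)|}\Big\}ds .$$

Integrate over $\theta$ and use (21). The $m_i$ then satisfy the hypothesis of Lemma 2 with $\gamma=16/3$.

*Step 3: the error cannot stay bounded.* Choose $r$ with $\frac{16}3r_*<r<\alpha_0/2$. Lemma 2 gives $m_i(t)\le Ce^{rt}$, with $C$ independent of $\epsilon$.

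When $h(t)\ne0$, apply (20) with $\hat\theta=y_i(t)/h(t)$ and $x=\epsilon=(4Ce^{rt})^{-2}$. This gives

$$\bar{\mathbb P}\Big(|y_i(t)-y_0(t)|\ge\frac{|h(t)|e^{-2rt}}{16C^2}\Big)\ge\frac12 .$$

By (12), the level on the left tends to infinity along a sequence of times. Suppose tracking were mean square bounded for every $\theta$. Then Chebyshev's inequality and dominated convergence would make this probability tend to zero along that sequence, which is a contradiction. $\square$

## References

[1] D. Li and T. Li, "Cooperative output feedback tracking control of stochastic linear heterogeneous multi-agent systems," arXiv:2003.05601, 2020.

[2] Y. Su and J. Huang, "Cooperative output regulation of linear multi-agent systems," *IEEE Trans. Automat. Control*, vol. 57, no. 4, pp. 1062–1066, 2012.

[3] Y. H. Ni and X. Li, "Consensus seeking in multi-agent systems with multiplicative measurement noises," *Syst. Control Lett.*, vol. 62, no. 5, pp. 430–437, 2013.

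[4] T. Li, F. Wu, and J. F. Zhang, "Multi-agent consensus with relative-state-dependent measurement noises," *IEEE Trans. Automat. Control*, vol. 59, no. 9, pp. 2463–2468, 2014.

[5] X. Zong, T. Li, and J. F. Zhang, "Consensus conditions of continuous-time multi-agent systems with additive and multiplicative measurement noises," *SIAM J. Control Optim.*, vol. 56, no. 1, pp. 19–52, 2018.

[6] X. Zong *et al.*, "Stochastic consentability of linear systems with time delays and multiplicative noises," *IEEE Trans. Automat. Control*, vol. 63, no. 4, pp. 1059–1074, 2018.

[7] X. Hou, X. Zong, and Y. He, "Fully distributed consensus control for stochastic multi-agent systems under undirected and directed topologies," arXiv:2603.13862, 2026.

[8] N. Elia, "Remote stabilization over fading channels," *Syst. Control Lett.*, vol. 54, no. 3, pp. 237–249, 2005.

[9] J. H. Braslavsky, R. H. Middleton, and J. S. Freudenberg, "Feedback stabilization over signal-to-noise ratio constrained channels," *IEEE Trans. Automat. Control*, vol. 52, no. 8, pp. 1391–1403, 2007.

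[10] A. A. Zaidi, T. J. Oechtering, S. Yüksel, and M. Skoglund, "Stabilization of linear systems over Gaussian networks," arXiv:1307.7533, 2013.

[11] "Optimal MSE decay exponent for distributed state estimation over Gaussian networks at high SNR," arXiv:2612.14530, 2026.

[12] W. S. Evans and L. J. Schulman, "Signal propagation and noisy circuits," *IEEE Trans. Inf. Theory*, vol. 45, no. 7, pp. 2367–2373, 1999.

[13] Y. Polyanskiy and Y. Wu, "Strong data-processing inequalities for channels and Bayesian networks," in *Convexity and Concentration*, Springer, 2017, pp. 211–249.

[14] E. Domanovitz, A. Khina, T. Philosof, and Y. Kochman, "Information velocity of cascaded Gaussian channels with feedback," arXiv:2311.14223, 2023.

[15] C. C. Moallemi and B. Van Roy, "Consensus propagation," *IEEE Trans. Inf. Theory*, vol. 52, no. 11, pp. 4753–4766, 2006.

[16] A. Ambainis, S. A. Bloch, and D. L. Schweizer, "Delayed binary search, or playing twenty questions with a procrastinator," *Algorithmica*, vol. 32, no. 4, 2002.

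[17] T. Tsiligkaridis, B. M. Sadler, and A. O. Hero III, "On decentralized estimation with active queries," arXiv:1312.7847, 2013.

[18] J. Ding, Y. Peres, G. Ranade, and A. Zhai, "When multiplicative noise stymies control," arXiv:1612.03239, 2016.
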